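\documentclass[12pt]{elsarticle}
\usepackage[a4paper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ev}{\mathbf{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}

\title{Convexity and SOS-Convexity of Separable Plus Biquadratic Forms: A Complete Classification and the Order of the Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Convexity of a quartic form is hard to decide, and sos-convexity is the standard semidefinite substitute. Naskar and Singh recently stated that the two properties coincide for separable plus biquadratic (SPBQ) forms of size $n\times2$. We show that this statement fails for every $n\ge2$, and we determine what holds in its place. For all sizes $n\times m$, we characterize the monomial supports on which every convex SPBQ form is sos-convex. With no restriction on the support, the equivalence holds exactly when $n+m\le3$. We then give a $2\times2$ counterexample whose nonzero coefficients all equal $1$, and we prove that deciding convexity is strongly NP-hard already in size $n\times1$. Finally, we measure the gap between the two properties by how much the even terms of a convex form must be increased to make it sos-convex. For $n+m\ge4$, the worst-case gap has order exactly $\min(n,m)$. In particular, it is bounded independently of $n$ in size $n\times2$.
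\end{abstract}

\end{frontmatter}

\section{Introduction}

A real form is positive semidefinite (psd) when it takes no negative value, and it is sos when it is a sum of squares of forms. Hilbert \cite{Hilbert} showed that, in two or more variables and even degree, these notions agree only for binary forms, quadratic forms and ternary quartics. The distinction matters in computation, because the second property can be tested by a semidefinite program (SDP), whereas the first is NP-hard to test.

Convexity has a parallel theory. Following Helton and Nie \cite{HN}, a polynomial $f$ with Hessian $H_f$ is \emph{sos-convex} if $z^TH_f(x)z$ is sos in $(x,z)$. Ahmadi and Parrilo \cite{AP12} found the first convex polynomial without this property. Their classification \cite{AP13}, completed with Blekherman \cite{ABP}, shows that all convex forms are sos-convex precisely in Hilbert's cases. Ahmadi, Olshevsky, Parrilo and Tsitsiklis \cite{AOPT} proved that deciding convexity of quartic forms is strongly NP-hard. These results motivate the study of structured families, such as the separable plus quadratic polynomials of Ahmadi, Dibek and Hall \cite{ADH}.

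The family considered here is built from \emph{biquadratic forms}, that is, linear combinations of monomials $x_ix_ky_jy_l$ in $x\in\R^n$ and $y\in\R^m$. A psd biquadratic form is sos when $m\le2$ (Calder\'on \cite{Calderon}), but need not be when $n=m=3$ (Choi \cite{Choi}). Naskar and Singh \cite{NS} introduced the following class.

\begin{definition}
An \emph{SPBQ form of size $n\times m$} is a form $f=s+b$, where $b(x,y)$ is biquadratic and
\[
s(x,y)=\sum_{i=1}^n\alpha_ix_i^4+\sum_{j=1}^m\beta_jy_j^4 .
\]
\end{definition}

The main result of \cite{NS}, Theorem 2.1 there, asserts that every convex SPBQ form of size $n\times2$ is sos-convex. For $n=1$ this follows from \cite{ABP}. We show that it is false for every other $n$, and we replace it with two theorems that cover all sizes: an exact classification and a sharp approximate equivalence.

Section \ref{sec:when} gives a necessary and sufficient condition on the monomials of $b$ for convexity to imply sos-convexity. Section \ref{sec:example} presents a counterexample in four variables that can be verified by hand. Section \ref{sec:cert} treats arbitrary supports. In Section \ref{sec:exact} we show that convexity is NP-hard to decide for every fixed $m\ge1$, and that certificates with multipliers need degree linear in $n$. In Section \ref{sec:approx} we show that the gap between convexity and sos-convexity has order $\min(n,m)$. No proof relies on numerical computation or on a result of \cite{NS}.

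\section{When Is Every Convex SPBQ Form SOS-Convex?}\label{sec:when}

Let $\mathcal M$ be a set of biquadratic monomials. Let $\Gamma$ be the bipartite graph on $x_1,\dots,x_n,y_1,\dots,y_m$ that has an edge $ij$, joining $x_i$ to $y_j$, whenever $x_i^2y_j^2\in\mathcal M$. The other monomials are of two kinds, where $i\ne k$ and $j\ne l$.
\begin{itemize}
\item A \emph{hinge} is a monomial $x_ix_ky_j^2$, with edges $ij,kj$, or $x_i^2y_jy_l$, with edges $ij,il$.
\item A \emph{quadrangle} is a monomial $x_ix_ky_jy_l$, with edges $ij,il,kj,kl$.
\end{itemize}
Call $\mathcal M$ \emph{admissible} if all edges of its hinges and quadrangles belong to $\Gamma$. By Lemma \ref{lem:disjoint} below, the biquadratic monomials of any convex SPBQ form make up an admissible set, so no other sets need be considered. The \emph{hinge graph} has the edges of $\Gamma$ as its vertices, and it joins the two edges of each hinge in $\mathcal M$. Recall that a bridge is an edge on no cycle, and that a block is a bridge or a maximal $2$-connected subgraph.

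\begin{theorem}\label{thm:main}
Let $\mathcal M$ be admissible. Every convex SPBQ form with $b\in\operatorname{span}\mathcal M$ is sos-convex if and only if the following three conditions hold:
\begin{enumerate}
\item[\textup{(C1)}] both edges of every hinge in $\mathcal M$ are bridges of $\Gamma$;
\item[\textup{(C2)}] the four edges of every quadrangle in $\mathcal M$ form a block of $\Gamma$;
\item[\textup{(C3)}] the hinge graph is a forest.
\end{enumerate}
\end{theorem}

For example, the equivalence holds in every size when $b=\sum b_{ij}x_i^2y_j^2$. It also holds when
\[
b=y_1^2A_1(x_1,\dots,x_k)+y_2^2A_2(x_k,\dots,x_n)+\mu x_k^2y_1y_2
\]
with tridiagonal quadratic forms $A_1,A_2$.

\begin{corollary}\label{cor:size}
Every convex SPBQ form of size $n\times m$ is sos-convex if and only if $n+m\le3$.
\end{corollary}

\begin{proof}
Let $\mathcal M$ contain all biquadratic monomials, and assume $n\ge m$. The three conditions hold when $n+m\le3$. Condition (C1) fails when $m\ge2$, and (C3) fails when $n\ge3$.
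\end{proof}

We begin with the structure of the Hessian. Write $M[z]=z^TMz$ and $\langle M,N\rangle=\tr(MN)$ for symmetric matrices. Matrices of order $nm$ are indexed by pairs $e=ij$, and a matrix given on a subset of the pairs is extended by zeros. Call $M$ \emph{fully symmetric} if $M_{ij,kl}=M_{kj,il}=M_{il,kj}$. The fully symmetric matrices are spanned by the matrices $(x\otimes y)(x\otimes y)^T$. Their orthogonal complement among symmetric matrices is therefore
\[
\mathcal K=\{\Lambda:\ \Lambda[x\otimes y]=0\text{ for all }x,y\},
\]
and every member of $\mathcal K$ has zero diagonal. Let $B$ be the unique fully symmetric matrix with $b(x,y)=B[x\otimes y]$.

For a point $(x,y)$ and a direction $(u,v)$, put
\[
a_i=x_iu_i,\qquad c_j=y_jv_j,\qquad
p=\tfrac12(u\otimes y-x\otimes v),\qquad q=\tfrac12(u\otimes y+x\otimes v).
\]
Then $q_{ij}^2-p_{ij}^2=a_ic_j$. Let $h_f=\frac14H_f(x,y)[(u,v)]$ and $S(a,c)=3\sum\alpha_ia_i^2+3\sum\beta_jc_j^2$. Differentiating twice gives
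\begin{equation}\label{eq:hess}
\begin{aligned}
h_f&=S(a,c)+\tfrac12b(u,y)+\tfrac12b(x,v)+2(u\otimes y)^TB(x\otimes v)\\
&=S(a,c)+3B[q]-B[p].
\end{aligned}
\end{equation}
For a diagonal matrix $D$ with diagonal entries $D_{ij}$, put $T_D(a,c)=S(a,c)+\sum D_{ij}a_ic_j$. Then for every $\Lambda\in\mathcal K$,
\begin{equation}\label{eq:gram}
h_f=T_D(a,c)+(D-B+\Lambda)[p]+(3B-D+\Lambda)[q].
\end{equation}

The next lemma shows that no other decompositions are needed. It is a symmetry reduction in the sense of Gatermann and Parrilo \cite{GP}. The separation of $a,c$ from the other monomials also appears in \cite[Section 3]{NS}.

\begin{lemma}\label{lem:sos}
An SPBQ form is sos-convex if and only if there are a diagonal matrix $D$ and a matrix $\Lambda\in\mathcal K$ such that $T_D$ is psd and
\begin{equation}\label{eq:sandwich}
B-\Lambda\preceq D\preceq3B+\Lambda .
\end{equation}
Moreover, \eqref{eq:sandwich} implies that $D\succeq0$ and that
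\begin{equation}\label{eq:dual}
\langle B,P-3Q\rangle\le\langle D,P-Q\rangle
\end{equation}
whenever $P,Q\succeq0$ and $P+Q$ is fully symmetric.
\end{lemma}

\begin{proof}
Sufficiency follows from \eqref{eq:gram}. Conversely, suppose that $h_f$ is sos. The squared forms are bilinear in $(x,y)$ and $(u,v)$. No monomial $x_i^2u_k^2$ with $i\ne k$, or $y_j^2v_l^2$ with $j\ne l$, occurs in $h_f$. Hence the squared forms are linear in $a,c,p,q$.

The form $h_f$ is invariant under $(x,u)\mapsto(-x,-u)$, which negates $p$ and $q$, and under $(x,y)\leftrightarrow(u,v)$, which negates only $p$. Both maps fix $a$ and $c$. Averaging over them gives
\[
h_f=T(a,c)+G_-[p]+G_+[q]
\]
with a psd quadratic form $T$ and matrices $G_\pm\succeq0$. Define symmetric matrices $D,\Lambda$ by $G_-=D-B+\Lambda$ and $G_+=3B-D+\Lambda$. Comparison with \eqref{eq:hess} yields
\[
T(a,c)-S(a,c)+\tfrac12\Lambda[u\otimes y]+\tfrac12\Lambda[x\otimes v]=(u\otimes y)^TD(x\otimes v).
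\]
Setting $x=0$ and $v=0$ shows that $\Lambda\in\mathcal K$. The coefficients of the monomials $u_iy_jx_kv_l$ then show that $D$ is diagonal, and so $T=T_D$.

The diagonal of \eqref{eq:sandwich} reads $B_{ee}\le D_e\le3B_{ee}$, which forces $D_e\ge0$. Inequality \eqref{eq:dual} is $\langle D-B+\Lambda,P\rangle+\langle3B-D+\Lambda,Q\rangle\ge0$.
\end{proof}

\begin{lemma}\label{lem:disjoint}
If $f$ is convex, then $B[p]\le3B[q]$ whenever $a=0$ or $c=0$. In particular $b$ is psd, and
\begin{equation}\label{eq:minor}
4B_{ee'}^2\le B_{ee}B_{e'e'}\qquad(e\ne e').
\end{equation}
\end{lemma}

\begin{proof}
Replacing $(x,u,y,v)$ by $(\lambda x,\lambda u,y/\lambda,v/\lambda)$ fixes $p,q$ and sends $(a,c)$ to $(\lambda^2a,c/\lambda^2)$. If $a=0$ or $c=0$, this makes the term $S(a,c)$ in \eqref{eq:hess} arbitrarily small, which proves the first claim. Taking $x=0$ shows that $b$ is psd. For $e=ij$ and $e'=kl$, take $u=\ev_i$, $y=\ev_j$, $x=t\ev_k$ and $v=\ev_l$, where $\ev_i$ denotes a unit coordinate vector. This gives $B_{ee}+4tB_{ee'}+t^2B_{e'e'}\ge0$ for all real $t$.
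\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}: sufficiency]
Assume (C1)--(C3), and let $f$ be convex. Index matrices by the edges of $\Gamma$. Let $\mathcal K_0\subseteq\mathcal K$ be spanned by the matrices of the quadratic forms $z_{ij}z_{kl}-z_{il}z_{kj}$, one for each quadrangle in $\mathcal M$. Let $\mathcal D$ be the set of diagonal matrices that satisfy \eqref{eq:sandwich} for some $\Lambda\in\mathcal K_0$. The inequalities \eqref{eq:sandwich} bound $D$, and then they bound the psd matrix $D-B+\Lambda$ through its diagonal. Thus $\mathcal D$ is compact and convex.

\medskip\noindent\emph{Step 1: reduction to a rounding problem.}
It suffices to prove the following claim.
\begin{quote}
For all vectors $a,c$ with positive entries, some $D\in\mathcal D$ has $T_D(a,-c)\ge0$.
\end{quote}
Indeed, for $D\in\mathcal D$ and $(\xi,\eta)$ in the standard simplex of $\R^{n+m}$, let
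\[
\Psi(D;\xi,\eta)=3\sum\alpha_i\xi_i+3\sum\beta_j\eta_j-\sum D_{ij}\sqrt{\xi_i\eta_j}.
\]
This function is continuous and affine in $D$. It is convex in $(\xi,\eta)$ because $D\succeq0$. By the claim and continuity, $\max_D\Psi\ge0$ on the whole simplex. The minimax theorem then provides a single $D\in\mathcal D$ with $\Psi(D;\cdot)\ge0$. With squares taken entrywise, $T_D(a,c)\ge\Psi(D;a^2,c^2)\ge0$ for all real $a,c$, and Lemma \ref{lem:sos} applies.

Rescaling the variables by $\sqrt{a_i}$ and $\sqrt{c_j}$ preserves convexity, the support and $\mathcal K_0$. So we may prove the claim for $a=\one$ and $c=\one$. It then asks for $D\in\mathcal D$ with $\tr D\le S(\one,\one)$. The minimization of $\tr D$ over $\mathcal D$ is the dual of the SDP
\begin{equation}\label{eq:sdp}
\sup\ \langle B,P-3Q\rangle\quad\text{s.t.}\quad P,Q\succeq0,\quad\diag(P-Q)=\one,\quad P+Q\perp\mathcal K_0 .
\end{equation}
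The pair $(2I,I)$ is strictly feasible. By strong duality, it is enough to show that every feasible pair has value at most $S(\one,\one)$.

Suppose that each edge has a sign $\varepsilon_e$ and a real label $t_e$. Call these data \emph{consistent} if, on every cycle of $\Gamma$, the product of the signs is $1$ and the alternating sum of the labels is $0$. In that case $\varepsilon_{ij}=\sigma_i\rho_j$ and $t_{ij}=\theta_i-\phi_j$ for some signs $\sigma_i,\rho_j$ and reals $\theta_i,\phi_j$. Take
\[
x_i=\sigma_i\exp(-\theta_i),\quad u_i=\sigma_i\exp(\theta_i),\quad
y_j=\rho_j\exp(-\phi_j),\quad v_j=-\rho_j\exp(\phi_j).
\]
Then $a=\one$, $c=-\one$, and
\begin{equation}\label{eq:hyp}
p_e=\varepsilon_e\cosh t_e,\qquad q_e=\varepsilon_e\sinh t_e .
\end{equation}
Convexity gives $B[p]-3B[q]\le S(\one,\one)$. It remains to find, for a feasible pair $(P,Q)$, consistent data with
\begin{equation}\label{eq:round}
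B[p]-3B[q]\ge\langle B,P-3Q\rangle .
\end{equation}

\medskip\noindent\emph{Step 2: rounding.}
Partition the edges into the set of bridges, the edge sets of the quadrangles, and the set of remaining edges. By (C1) and (C2), this is a partition, $B$ is block diagonal with respect to it, and every cycle lies in one part. We can therefore treat the parts separately.

On the remaining edges, $B$ is diagonal. Choose $\varepsilon_e=1$ and $t_e=0$. This works because $B_{ee}\ge B_{ee}(1-2Q_{ee})=B_{ee}(P_{ee}-3Q_{ee})$.

On the bridges, consistency imposes nothing, and we use the sign rounding known from quadratic programs on forests \cite{KK,SL}. Set $p_e=\pm\sqrt{P_{ee}}$ and $q_e=\pm\sqrt{Q_{ee}}$. These have the form \eqref{eq:hyp}, since $p_e^2-q_e^2=1$. By (C3), the signs can be chosen so that $B_{ee'}p_ep_{e'}\ge0$ and $B_{ee'}q_eq_{e'}\le0$ for all $e\ne e'$. As $P,Q\succeq0$, we get $B[p]\ge\langle B,P\rangle$ and $B[q]\le\langle B,Q\rangle$ on this part.

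For a quadrangle, number the edges so that $\{1,2\}$ and $\{3,4\}$ are the opposite pairs. Above the diagonal, $B$ has only the entries $B_{12}=B_{34}=r$. Write $Q_{ee}=\sinh^2\tau_e$ and $P_{ee}=\cosh^2\tau_e$ with $\tau_e\ge0$. We may assume that $|\tau_1-\tau_2|\le|\tau_3-\tau_4|$. Since $P_{12}+Q_{12}=P_{34}+Q_{34}$, this part contributes
\begin{equation}\label{eq:quad}
\sum_{e=1}^4B_{ee}(1-2Q_{ee})+4r(P_{12}-Q_{12}-2Q_{34})
\end{equation}
to $\langle B,P-3Q\rangle$. This is at most
\[
U(\tau)=\sum_{e=1}^4B_{ee}(1-2\sinh^2\tau_e)+4|r|\cosh(\tau_1+\tau_2)+8|r|\sinh\tau_3\sinh\tau_4 .
\]
The terms that involve $z_3=\sinh\tau_3$ and $z_4=\sinh\tau_4$ add up to
\[
-2\bigl(B_{33}z_3^2+B_{44}z_4^2-4|r|z_3z_4\bigr),
\]
which is nonpositive by \eqref{eq:minor}. Multiplying $z_3$ and $z_4$ by a common factor in $[0,1]$ therefore does not decrease $U$. By continuity, some factor makes $|\tau_3-\tau_4|=|\tau_1-\tau_2|$. After exchanging the numbers $3$ and $4$ if necessary, we have $\tau_1-\tau_2=\tau_3-\tau_4$.

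Choose the labels $(\tau_1,-\tau_2,\tau_3,-\tau_4)$ and the signs $(1,\varepsilon,1,\varepsilon)$, where $\varepsilon r=|r|$. These data are consistent. They satisfy
\[
p_1p_2+q_1q_2=p_3p_4+q_3q_4,\quad p_1p_2-q_1q_2=\varepsilon\cosh(\tau_1+\tau_2),\quad q_3q_4=-\varepsilon\sinh\tau_3\sinh\tau_4 .
\]
Formula \eqref{eq:quad}, applied to $pp^T$ and $qq^T$, shows that they contribute exactly $U(\tau)$. This proves \eqref{eq:round}.
\end{proof}

For the converse we perturb a form on the boundary of the sos-convex cone. Since $p+q=u\otimes y$, every cycle with consecutive edges $e_1,\dots,e_{2\ell}$ gives the relation
\begin{equation}\label{eq:cycle}
\prod_{k\text{ odd}}(p+q)_{e_k}=\prod_{k\text{ even}}(p+q)_{e_k}.
\end{equation}

\begin{lemma}\label{lem:perturb}
Let $E$ be the edge set of a connected subgraph of $\Gamma$. Let $B$ be fully symmetric and $D$ positive diagonal, both indexed by $E$, with $B\preceq D\preceq3B$. Assume the following.
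\begin{enumerate}
\item[\textup{(i)}] There are $P,Q\succeq0$ indexed by $E$ such that $P+Q$ is fully symmetric, $\diag(P-Q)=\one$, and $(D-B)P=(3B-D)Q=0$.
\item[\textup{(ii)}] If $p,q\in\R^E$ and $\lambda\in\R$ satisfy $(D-B)p=(3B-D)q=0$, $p_e^2-q_e^2=\lambda^2$ for all $e\in E$, and \eqref{eq:cycle} for all cycles in $E$, then $p=q=0$.
\end{enumerate}
Put $s=\frac16\sum_{ij\in E}D_{ij}(x_i^4+y_j^4)$. Then $(1-\delta)s+b$ is convex but not sos-convex for all small $\delta>0$.
\end{lemma}

\begin{proof}
Discard the variables outside the subgraph. By \eqref{eq:gram},
\[
h_{s+b}=\tfrac12\sum_{ij\in E}D_{ij}(a_i+c_j)^2+(D-B)[p]+(3B-D)[q].
\]
Regard the right side as a quadratic form on the closed cone of all real $(a,c,p,q)$, with $p,q\in\R^E$, that satisfy $q_{ij}^2-p_{ij}^2=a_ic_j$ on $E$ and \eqref{eq:cycle} on the cycles in $E$. At a zero, connectedness gives $a=\lambda\one$ and $c=-\lambda\one$. Then (ii) gives $p=q=0$, and so $\lambda=0$. By compactness, the quadratic form is at least $\delta S(a,c)$ on the cone for all small $\delta>0$. Hence $(1-\delta)s+b$ is convex.

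Suppose that this form is sos-convex, and let $D'$ be the diagonal matrix from Lemma \ref{lem:sos}. By (i) and \eqref{eq:dual},
\[
\tr D=\langle D,P-Q\rangle=\langle B,P-3Q\rangle\le\langle D',P-Q\rangle\le\tr D'.
\]
But $T_{D'}(\one,-\one)\ge0$ says that $\tr D'\le(1-\delta)\tr D$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}: necessity]
We first construct a pair of $2\times2$ matrices. Let
\[
\hat p=(\cosh1,\cosh2)^T,\qquad\hat q=(\sinh1,-\sinh2)^T,\qquad D_0=\diag(\sinh4,\sinh2).
\]
Then $\hat p^TD_0\hat q=0$. Hence the matrix $B_0$ defined by $B_0\hat p=D_0\hat p$ and $3B_0\hat q=D_0\hat q$ is symmetric. The matrices $D_0-B_0$ and $3B_0-D_0$ are psd, with kernels $\R\hat p$ and $\R\hat q$. If $p=\mu\hat p$ and $q=\nu\hat q$ satisfy $p_k^2-q_k^2=\lambda^2$ for $k=1,2$, then $\mu^2=\nu^2=\lambda^2$. In that case
\begin{equation}\label{eq:gadget}
|p_1+q_1|=|\lambda|\exp(\pm1),\qquad|p_2+q_2|=|\lambda|\exp(\pm2).
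\end{equation}

\emph{Suppose that (C1) fails.} Some hinge has edges $e,e'$ with $e$ on a cycle $C$. Let $E=C\cup\{e'\}$. On the ordered pair $(e,e')$, set
\[
(B,D,P,Q)=(B_0,D_0,\hat p\hat p^T,\hat q\hat q^T).
\]
On each other edge of $E$, use the scalar blocks $(1,1,1,0)$. These matrices are fully symmetric because $e$ and $e'$ share a vertex, and (i) holds. In (ii), each other edge has $q$-coordinate $0$ and $p$-coordinate $\pm\lambda$. If $\lambda\ne0$, take absolute values in \eqref{eq:cycle} for $C$. By \eqref{eq:gadget}, we obtain $\exp(k)=1$ for an odd integer $k$, which is impossible. So $\lambda=0$, and then $p=q=0$.

\emph{Suppose that (C2) fails.} The $4$-cycle of some quadrangle is a proper subgraph of a $2$-connected graph. Hence two of its vertices are joined by a path that otherwise avoids it. Closing this path along the $4$-cycle gives a cycle $C$ that contains exactly one edge, or exactly two adjacent edges, of the $4$-cycle. Let $E$ be the union of the two cycles. Place the same $2\times2$ blocks as above on each of the two opposite pairs of the $4$-cycle, and use scalar blocks elsewhere. The two pairs carry equal off-diagonal entries, so the matrices are fully symmetric. Adjacent edges lie in different pairs, so we can order the pairs to make $C$ contain exactly one first edge. Conditions (i) and (ii) now follow as before.

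\emph{Suppose that (C1) holds and (C3) fails.} Let $e_1,\dots,e_k$, with $k\ge3$, be a cycle of the hinge graph, and let $E=\{e_1,\dots,e_k\}$. These edges are bridges, so they form a tree. After any one is removed the others remain connected, so the tree is a star. Every symmetric matrix indexed by $E$ is therefore fully symmetric.

Let $G$ be the adjacency matrix of the $k$-cycle with the entries $G_{1k}=G_{k1}$ changed to $-1$. Its eigenvalues are $2\cos((2j+1)\pi/k)$, and the largest is $\mu=2\cos(\pi/k)\in(0,2)$. Put
\[
D=I,\qquad B=I-\tfrac1{12}(\mu I-G),\qquad P=\bigl(\cos(\pi(i-j)/k)\bigr)_{i,j=1}^k,\qquad Q=0 .
\]
Then $\frac23I\preceq B\preceq I$, $P\succeq0$ and $GP=\mu P$, so (i) holds. In (ii) we get $q=0$, $|p_e|=|\lambda|$ and $Gp=\mu p$. Each entry of $Gp$ has absolute value $0$ or $2|\lambda|$. Hence $\lambda=0$ and $p=0$.

In each case $b\in\operatorname{span}\mathcal M$, and Lemma \ref{lem:perturb} gives a convex form that is not sos-convex.
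\end{proof}

\section{A Convex SPBQ Form of Size $2\times2$ That Is Not SOS-Convex}\label{sec:example}

The preceding forms depend on an unspecified small parameter. For an explicit example, consider
\[
f^*=x_1^4+x_2^4+y_1^4+y_2^4+(x_1^2+x_1x_2+x_2^2)(y_1^2+y_1y_2+y_2^2).
\]
By \cite{ABP}, no quartic form in fewer variables can separate the two properties.

\begin{theorem}
The form $f^*$ is convex.
\end{theorem}

\begin{proof}
Here $B=A\otimes A$, where $A=\left(\begin{smallmatrix}1&1/2\\1/2&1\end{smallmatrix}\right)$. Put
\[
X=\sqrt{A[x]A[u]},\quad Y=\sqrt{A[y]A[v]},\quad\xi=|x^TAu|\le X,\quad\eta=|y^TAv|\le Y .
\]
We have $S(a,c)\ge\frac32(x^Tu)^2+\frac32(y^Tv)^2$. By \eqref{eq:hess} and the arithmetic--geometric mean inequality,
\[
h_{f^*}\ge3|x^Tu|\,|y^Tv|+XY-2\xi\eta .
\]
This is nonnegative if $2\xi\le X$ or $2\eta\le Y$, so assume that neither holds. The eigenvalues of $A$ are $\frac32$ and $\frac12$, and therefore $-A\preceq2A-\frac32I\preceq A$. It follows that $2\xi-X\le\frac32|x^Tu|$ and $2\eta-Y\le\frac32|y^Tv|$. Consequently
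\[
2\xi\eta-XY=(2\xi-X)(2\eta-Y)-2(X-\xi)(Y-\eta)\le\tfrac94|x^Tu|\,|y^Tv|,
\]
and $h_{f^*}\ge0$.
\end{proof}

\begin{theorem}
The form $f^*$ is not sos-convex, and neither is its sum with any separable quartic form.
\end{theorem}

\begin{proof}
Let $z=(1,1)^T\otimes(1,1)^T$ and $z'=(1,-1)^T\otimes(1,-1)^T$. The matrices $P=zz^T$ and $Q=z'z'^T$ are fully symmetric and have the same diagonal. If the form were sos-convex, \eqref{eq:dual} would give $\langle B,P-3Q\rangle\le0$. However, $\langle B,P-3Q\rangle=9-3=6$.
\end{proof}

Thus $f^*+x_3^4+\dots+x_n^4$ contradicts \cite[Theorem 2.1]{NS} for every $n\ge2$. The argument given there infers a negative $2\times2$ principal minor of the Hessian from a cross term that cannot be absorbed into squares. The example shows that this inference is not valid.

\section{Certifying Convexity of General SPBQ Forms}\label{sec:cert}

\subsection{Exact Certificates}\label{sec:exact}

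One might hope that a different efficient test decides convexity when $m$ is small. The reduction of \cite{AOPT} does not exclude this, since it uses monomials $x_i^2x_k^2$ and two large groups of variables. We show that a single $y$-variable already makes the problem hard.

We use the following theorem of Grigoriev \cite{Grigoriev} and Laurent \cite[Theorem 6]{Laurent}; see also \cite[Section 1.1]{KM}. For odd $n\ge3$, there is a linear functional $L$ on the real functions of $\sigma\in\{\pm1\}^n$ such that $L(1)=1$, $L((\sum\sigma_i)^2)=0$, and $L(g^2)\ge0$ for every polynomial $g$ of degree at most $(n-1)/2$.

\begin{theorem}\label{thm:hard}
\begin{enumerate}
\item[\textup{(a)}] For every fixed $m\ge1$, it is strongly NP-hard to decide whether an SPBQ form of size $n\times m$ fails to be convex.
\item[\textup{(b)}] For every odd $n\ge3$, there is a convex SPBQ form $f$ of size $n\times1$ such that $(\|x\|^2+y^2)^rh_f$ is not sos for any integer $0\le r<(n-3)/2$.
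\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to treat $m=1$. Given a nonzero $0$--$1$ matrix $M$ with $n$ columns, put
\[
K=3\tr(M^TM),\qquad R=M^TM/K,\qquad\kappa=1-\frac1{2Kn},
\]
and
\[
f=\frac\kappa6\Bigl(\sum_{i=1}^nx_i^4+ny^4\Bigr)+y^2\,x^T(I-R)x .
\]
We claim that $f$ is convex if and only if $M\sigma\ne0$ for all $\sigma\in\{\pm1\}^n$. At $x=u=\sigma$, $y=1$, $v=-1$, formula \eqref{eq:hess} gives
\begin{equation}\label{eq:cube}
h_f=\frac1K\Bigl(\|M\sigma\|^2-\frac12\Bigr).
\end{equation}
So $f$ is not convex if some $M\sigma$ vanishes.

Suppose instead that $\|M\sigma\|\ge1$ for all $\sigma$. Put $w_i=p_i^2-q_i^2=-a_ic$. Then $S(a,c)=\frac\kappa2(\|a\|^2+nc^2)\ge\kappa\sqrt n\,\|w\|$. Since $0\preceq R\preceq\frac13I$, we obtain
\[
h_f\ge\kappa\sqrt n\,\|w\|-\sum_iw_i+\|q\|^2+R[p].
\]
The right side is homogeneous in $(p,q)$, and it is nonnegative when $w=0$. So we may assume that $\|w\|^2=n$. It then equals $\Delta-\frac1{2K}$, where
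\[
\Delta=\tfrac12\|w-\one\|^2+\|q\|^2+R[p].
\]
Choose signs $\sigma_i$ with $\sigma_ip_i=|p_i|$. We have $|p_i-\sigma_i|\le|w_i-1|+|q_i|$. Indeed, if $|p_i|\le1$ then $1-|p_i|\le1-p_i^2\le1-w_i$. If $|p_i|>1$, use $p_i^2=w_i+q_i^2\le(1+|w_i-1|+|q_i|)^2$. By the triangle and Cauchy--Schwarz inequalities,
\[
\frac1{\sqrt K}\le\sqrt{R[\sigma]}\le\sqrt{R[p]}+\frac{\|w-\one\|+\|q\|}{\sqrt3}\le\sqrt{2\Delta}.
\]
Thus $\Delta\ge\frac1{2K}$, and the claim follows.

For (a), we reduce from one-in-three satisfiability without negations, which is NP-complete \cite{Schaefer}. Introduce an extra variable $\sigma_0$, and encode each clause $\{i,j,k\}$ by the equation $\sigma_0+\sigma_i+\sigma_j+\sigma_k=0$. After a global sign change we have $\sigma_0=1$, and the equation says that exactly one of $\sigma_i,\sigma_j,\sigma_k$ equals $1$. For the resulting matrix $M$, the form $12Knf$ has polynomially bounded integer coefficients. It is nonconvex exactly when the instance is satisfiable.

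For (b), take $M=\one^T$. The form $f$ is convex because $n$ is odd. If $(\|x\|^2+y^2)^rh_f$ is sos, then by \eqref{eq:cube} the function $(\sum\sigma_i)^2-\frac12$ on $\{\pm1\}^n$ is a sum of squares of polynomials of degree at most $r+2$. The functional $L$ takes the value $-\frac12$ on it. Hence $r+2\ge(n+1)/2$.
\end{proof}

\subsection{Approximate Certificates}\label{sec:approx}

Section \ref{sec:example} shows that increasing the separable part need not make a convex form sos-convex. We therefore increase all the terms that are even in every variable. Let $\bar B$ be the diagonal part of $B$, and let $\bar b=\bar B[x\otimes y]$ be the sum of the terms $x_i^2y_j^2$ of $b$. Define
\[
\gamma(n,m)=\inf\left\{t\ge0:\ \begin{array}{l}f+t(2s+\bar b)\text{ is sos-convex for every}\\ \text{convex SPBQ form $f$ of size }n\times m\end{array}\right\}.
\]
The sos-convex cone is closed, so Corollary \ref{cor:size} says that $\gamma(n,m)=0$ exactly when $n+m\le3$. Also, $\gamma$ is symmetric and nondecreasing in each argument. The next theorem therefore gives $\gamma(n,m)=\Theta(\min(n,m))$, uniformly for $n+m\ge4$.

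\begin{theorem}\label{thm:gap}
For $n\ge m\ge1$,
\[
\tfrac13\lfloor m/2\rfloor-1\ \le\ \gamma(n,m)\ \le\ 3m-1 .
\]
More precisely, $f+(3m-1)(2s+\bar b)$ is sos-convex whenever $f$ is convex. For every $0\le t<\frac13\lfloor m/2\rfloor-1$, there is a convex $f$ such that $f+t\bar b+s'$ is not sos-convex for any separable quartic form $s'$.
\end{theorem}

The upper bound uses averaging over sign matrices, a device from the theory of optimal diagonal scaling; compare \cite{MS}. The lower bound uses weighted forms of Choi type and the usual test matrices for them \cite{Choi,CKL,CMR}, with weights chosen to make the gap linear in $m$.

\begin{proof}
\emph{Upper bound.} Let $f$ be convex. Write $B^{jl}=(B_{ij,kl})_{i,k}$ for the $n\times n$ blocks of $B$, and let $\hat B$ be the block diagonal matrix with blocks $B^{jj}$. Since $b$ is psd, $\hat B\succeq0$.

Let $\Sigma$ be a diagonal sign matrix. Apply Lemma \ref{lem:disjoint} with $y=v=\ev_j$, $u=z+\Sigma z$ and $x=\Sigma z-z$. Here $a=0$, $p=z\otimes\ev_j$ and $q=\Sigma z\otimes\ev_j$, so $B^{jj}\preceq3\Sigma B^{jj}\Sigma$. Averaging over $\Sigma$ gives $\hat B\preceq3\bar B$.

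Next apply Lemma \ref{lem:disjoint} with $y=\ev_j$ and $v=\pm\ev_l$, where $j\ne l$. This gives
\[
2|u^TB^{jl}x|\le\tfrac12\bigl(B^{jj}[u]+B^{ll}[x]\bigr)\qquad\text{for all }u,x.
\]
Summing over the pairs $j<l$ yields $\pm(B-\hat B)\preceq\frac{m-1}2\hat B$, that is,
\begin{equation}\label{eq:blocks}
\frac{3-m}2\,\hat B\preceq B\preceq\frac{m+1}2\,\hat B .
\end{equation}
Hence $-\frac32(m-1)\bar B\preceq B\preceq\frac32(m+1)\bar B$. With $t=3m-1$ and $D=\frac{9m+1}2\bar B$, it follows that
\[
B+t\bar B\preceq D\preceq3(B+t\bar B).
\]

Finally, taking $u=x$ and $v=-y$ in \eqref{eq:hess} gives $b\le3s$. Averaging over sign changes of the variables gives $\bar b\le3s$. Substituting $x_i^2=|a_i|$ and $y_j^2=|c_j|$, we find that $|\sum B_{ij,ij}a_ic_j|\le S(a,c)$. Since $1+2t=6m-1\ge\frac{9m+1}2$, the quadratic form $(1+2t)S+\sum D_{ij}a_ic_j$ is psd. Lemma \ref{lem:sos}, with $\Lambda=0$, shows that $f+t(2s+\bar b)$ is sos-convex.

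\medskip\noindent\emph{Lower bound.} Let $k=\lfloor m/2\rfloor\ge1$. It suffices to work in size $2k\times2k$. Split the indices into two halves of size $k$, and write $x=(x',x'')$ and $y=(y',y'')$ accordingly. For $\epsilon>0$, put
\[
w_{ij}=\begin{cases}\epsilon^{-5}&\text{if $i<j$ lie in the same half},\\ \epsilon^{7}&\text{if $i>j$ lie in the same half},\\1&\text{otherwise.}\end{cases}
\]
Let $d(x,y)=\sum w_{ij}x_i^2y_j^2$ and $F=2+k\epsilon$, and define
\[
b=3F\,d+4(x'\cdot y')(x''\cdot y''),\qquad f=\lambda\sum_{i=1}^{2k}(x_i^4+y_i^4)+b .
\]

We first show that $f$ is convex for large $\lambda$. For $y'\ne0$ and $i\le k$, let
\[
\theta_i=\frac{y_i^2}{\sum_{j\le k}w_{ij}y_j^2}\le1 .
\]
At most two of these numbers exceed $\epsilon$. Indeed, three such indices $i<j<l$ would give
\[
y_i^2>\epsilon^{-4}y_j^2>\epsilon^{-8}y_l^2>\epsilon^{-8}\epsilon^8y_i^2 .
\]
Hence $\sum\theta_i\le F$, and the Cauchy--Schwarz inequality gives $(x'\cdot y')^2\le F\sum_{i,j\le k}w_{ij}x_i^2y_j^2$. The same holds on the second half. Therefore
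\[
\Phi(x,y):=(x'\cdot y')^2+(x''\cdot y'')^2+\|x'\|^2\|y''\|^2+\|x''\|^2\|y'\|^2\le F\,d(x,y).
\]
Let $N$ be the fully symmetric matrix of $4(x'\cdot y')(x''\cdot y'')$. Then
\begin{align*}
(u\otimes y)^TN(x\otimes v)={}&(u'\cdot y')(x''\cdot v'')+(u''\cdot y'')(x'\cdot v')\\
&+(x'\cdot y')(u''\cdot v'')+(u'\cdot v')(x''\cdot y'').
\end{align*}
The last two terms are at most $(\|u''\|\|y'\|)(\|x'\|\|v''\|)$ and $(\|u'\|\|y''\|)(\|x''\|\|v'\|)$ in absolute value. By Cauchy--Schwarz,
\[
|(u\otimes y)^TN(x\otimes v)|\le\sqrt{\Phi(u,y)\Phi(x,v)}\le F\sqrt{d(u,y)d(x,v)} .
\]
In particular $b\ge2Fd$. Now \eqref{eq:hess} gives
\[
h_f\ge3\lambda(\|a\|^2+\|c\|^2)+6F\sum w_{ij}a_ic_j+F\Bigl(\sqrt{d(u,y)}-\sqrt{d(x,v)}\Bigr)^2,
\]
which is nonnegative for large $\lambda$.

We now construct the test matrices. Let $\zeta'$ and $\zeta''$ be the sums of $\ev_i\otimes\ev_i$ over the two halves. Summing over the $k(k-1)$ pairs $i<j$ that lie in a common half, let
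\[
Z=\sum z_{ij}z_{ij}^T,\qquad z_{ij}=\epsilon^3\,\ev_i\otimes\ev_j+\epsilon^{-3}\,\ev_j\otimes\ev_i .
\]
Put
\[
P=(\zeta'+\zeta'')(\zeta'+\zeta'')^T+Z,\qquad Q=(\zeta'-\zeta'')(\zeta'-\zeta'')^T+Z .
\]
These matrices are psd and have the same diagonal. The nonzero off-diagonal entries of $P+Q$ are in the positions $(ii,jj)$ and $(ij,ji)$, for $i\ne j$ in a common half, and they all equal $2$. So $P+Q$ is fully symmetric.

Let $W$ be the diagonal matrix of $d$. Since $W[z_{ij}]=2\epsilon$, we have
\[
\langle W,P\rangle=\langle W,Q\rangle=2k\bigl(1+(k-1)\epsilon\bigr),\qquad\langle N,P\rangle=-\langle N,Q\rangle=2k^2 .
\]
The biquadratic part of $f+t\bar b+s'$ has matrix $3F(1+t)W+N$. If this form is sos-convex, then \eqref{eq:dual} gives
\[
8k^2\le12kF(1+t)\bigl(1+(k-1)\epsilon\bigr).
\]
As $\epsilon\to0$, the right side tends to $24k(1+t)$. When $t<k/3-1$, the inequality therefore fails for small $\epsilon$.
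\end{proof}

The optimization method of \cite{NS} uses the fact that, in size $n\times2$, the biquadratic part of a convex SPBQ form is sos. That fact follows from Calder\'on's theorem and is not affected by our counterexamples. Although Calder\'on's theorem fails for $m=3$, this consequence of it remains true.

\begin{corollary}
If $f$ is a convex SPBQ form of size $n\times m$ with $m\le3$, then $B\succeq0$. Hence both $b$ and $f$ are sos.
\end{corollary}

\begin{proof}
The first inequality of \eqref{eq:blocks} gives $B\succeq0$. Convexity along the coordinate axes gives $\alpha_i,\beta_j\ge0$.
\end{proof}

\section{Conclusion}

Three graph conditions determine the monomial supports on which convex SPBQ forms are sos-convex. They admit sparse families of every size, but they admit the full class only when $n+m\le3$. In size $n\times2$, the equivalence stated in \cite{NS} fails for all $n\ge2$, and no polynomial-time test can replace it unless $\mathrm P=\mathrm{NP}$. What holds for every $n$ is that $f+5(2s+\bar b)$ is sos-convex whenever $f$ is convex. In general the required factor grows linearly in $\min(n,m)$. Our bounds place the growth rate between $1/6$ and $3$, and we have not determined its exact value.

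\begin{thebibliography}{99}

\bibitem{ABP} A.~A. Ahmadi, G. Blekherman and P.~A. Parrilo, Convex ternary quartics are sos-convex, arXiv:2404.14440 (2024).

\bibitem{ADH} A.~A. Ahmadi, C. Dibek and G. Hall, Sums of separable and quadratic polynomials, \emph{Math. Oper. Res.} 48 (2023).

\bibitem{AOPT} A.~A. Ahmadi, A. Olshevsky, P.~A. Parrilo and J.~N. Tsitsiklis, NP-hardness of deciding convexity of quartic polynomials and related problems, \emph{Math. Program.} 137 (2013).

\bibitem{AP12} A.~A. Ahmadi and P.~A. Parrilo, A convex polynomial that is not sos-convex, \emph{Math. Program.} 135 (2012).

\bibitem{AP13} A.~A. Ahmadi and P.~A. Parrilo, A complete characterization of the gap between convexity and sos-convexity, \emph{SIAM J. Optim.} 23 (2013).

\bibitem{Calderon} A.~P. Calder\'on, A note on biquadratic forms, \emph{Linear Algebra Appl.} 7 (1973).

\bibitem{CKL} S.~J. Cho, S.-H. Kye and S.~G. Lee, Generalized Choi maps in three-dimensional matrix algebra, \emph{Linear Algebra Appl.} 171 (1992).

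\bibitem{Choi} M.-D. Choi, Positive semidefinite biquadratic forms, \emph{Linear Algebra Appl.} 12 (1975).

\bibitem{CMR} D. Chru\'sci\'nski, M. Marciniak and A. Rutkowski, Generalizing Choi-like maps, arXiv:1802.05558 (2018).

\bibitem{GP} K. Gatermann and P.~A. Parrilo, Symmetry groups, semidefinite programs, and sums of squares, \emph{J. Pure Appl. Algebra} 192 (2004).

\bibitem{Grigoriev} D. Grigoriev, Complexity of Positivstellensatz proofs for the knapsack, \emph{Comput. Complexity} 10 (2001).

\bibitem{HN} J.~W. Helton and J. Nie, Semidefinite representation of convex sets, \emph{Math. Program.} 122 (2010).

\bibitem{Hilbert} D. Hilbert, \"Uber die Darstellung definiter Formen als Summe von Formenquadraten, \emph{Math. Ann.} 32 (1888).

\bibitem{KK} S. Kim and M. Kojima, Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations, \emph{Comput. Optim. Appl.} 26 (2003).

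\bibitem{KM} D. Kunisky and C. Moore, The spectrum of the Grigoriev--Laurent pseudomoments, arXiv:2203.05693 (2022).

\bibitem{Laurent} M. Laurent, Lower bound for the number of iterations in semidefinite hierarchies for the cut polytope, \emph{Math. Oper. Res.} 28 (2003).

\bibitem{MS} C. McCarthy and G. Strang, Optimal conditioning of matrices, \emph{SIAM J. Numer. Anal.} 10 (1973).

\bibitem{NS} S. Naskar and S.~K. Singh, Convexity and SOS-convexity of sum of separable and biquadratic quartic polynomials and optimization, arXiv:2607.23476 (2026).

\bibitem{Schaefer} T.~J. Schaefer, The complexity of satisfiability problems, \emph{Proc. 10th ACM Symposium on Theory of Computing} (1978).

\bibitem{SL} S. Sojoudi and J. Lavaei, Exactness of semidefinite relaxations for nonlinear optimization problems with underlying graph structure, \emph{SIAM J. Optim.} 24 (2014).

\end{thebibliography}

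\end{document}
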